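# Simple Pole Controllers Are Optimal up to a Constant Factor for Ensembles with Energy, Power and Ramp Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In heterogeneous ensemble control, constrained devices must jointly reproduce a desired response. Convex designs, such as system level synthesis with the simple pole approximation, search only over linear controllers, and it is unclear how much device capacity this wastes. This paper answers the question for single-output ensembles of lossless devices with symmetric energy, power and ramp limits, when the requests range over a finite Minkowski sum of sets with limits of the same kind. It is shown that whenever a causal dispatcher can track all requests, even a nonlinear and centralized one, so can stable filters with simple real poles after the limits are multiplied by an absolute constant. The constant is large, but it is independent of the number of devices, their ratings and their time scales. The same conclusion holds with noncausal linear time-invariant filters in place of the causal dispatcher. The required capacity is characterized up to constants by an explicit index, and the filters are obtained from a linear program. Finally, analytical test cases show that this capacity can exceed the clairvoyant requirement by an arbitrary factor, and that the result fails for arbitrary request sets.

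## I. Introduction

Sharing a power request among devices with different limitations is a basic task in the operation of virtual power plants. A common solution gives each device a filtered copy of the request, with the filters, called dynamic participation factors, summing to one [1], [2]. Grontas, Fisher and Dörfler [3] replace the manual choice of such filters by a distributed convex design with state and input constraints, based on system level synthesis and the simple pole approximation (SPA) [4]. The suboptimality certificates for SPA compare it with the best *linear* controller. Under hard constraints, however, nonlinear controllers can be strictly better [5].

This raises a question: *how much smaller could the devices be if they were operated by the best causal controller of any kind?* General results on affine policies do not settle it. Such policies are optimal for certain problems with a scalar state [6], but already with two stages their loss can grow almost like the square root of the number of constraints [7]. In dispatch problems they have been found to perform well numerically [8]. For storage fleets, an optimal causal policy is known in the discharge-only case [9], as are sufficient conditions for an aggregate schedule to be realizable [10]. The closest work is that of Li et al. [11], who compare causal with clairvoyant procurement and bound the resulting price of causality from above using affine policies. To our knowledge, no bound independent of the ensemble is available for the gap between linear and causal control when devices have all three of the standard energy, power and ramp limits [12].

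The main contribution of this paper is such a bound, for a single output, symmetric lossless limits, and request sets that are finite sums of sets of the same type. We define an index \(\Gamma\) from the problem data. For every such ensemble, we prove that three capacity requirements equal \(\Gamma\) up to absolute constants: that of arbitrary causal dispatchers, that of noncausal linear time-invariant (LTI) filters, and that of causal filters with simple real poles. Thus, imposing either causality or the LTI structure costs as much as imposing both, up to a constant.

A comparison with clairvoyant dispatch cannot prove this, because all three requirements can be of order \(N\) times the clairvoyant one for \(N\) devices. Instead, we construct requests that adapt to the dispatcher. The inequalities they force turn out to be the feasibility conditions of a transportation problem, whose solution gives the filters. The filter bank is a causal Littlewood–Paley decomposition, and the grouping of time scales by doubling is borrowed from proofs of K-divisibility in interpolation theory [13].

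Section II states the problem. Section III develops the design and proves its optimality up to a constant. Section IV treats three test cases, and Section V concludes.

*Notation:* We let \(\mathbb N=\{0,1,\dots\}\) and \(a^+=\max\{a,0\}\). Intervals of times or scales consist of integers. A signal is a bounded map \(p:\mathbb Z\to\mathbb R\), with \(\|p\|=\sup_t|p(t)|\). We write \(\nabla=1-z^{-1}\), and \(\|\nabla^{-1}p\|\) is the least norm of a sequence \(e\) with \(\nabla e=p\), possibly infinite. It equals half the supremum of \(|\sum_{t\in U}p(t)|\) over finite intervals \(U\). A filter is a convolution with a summable, possibly two-sided, impulse response, and its norm is the \(\ell_1\) norm of that response. For \(x\in\mathbb N\), the triangular pulse \(\chi_x(t)=(1-2^{-x}|t|)^+\) has sum \(2^x\).

## II. Problem Formulation and Background

For \(0<P<\infty\) and \(0<E,R\le\infty\), define the *box*
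\[
\mathcal B(E,P,R)=\{p:\ \|\nabla^{-1}p\|\le E,\ \|p\|\le P,\ \|\nabla p\|\le R\}.
\]
Device \(i\in\mathcal N=\{1,\dots,N\}\) can deliver the power signals in \(\mathcal K_i=\mathcal B(E_i,P_i,R_i)\). These are state and input constraints for a double integrator whose states are energy and power and whose input is the ramp. Requests range over
\[
\mathcal W=\sum_{j\in\mathcal Q}\mathcal W_j,\qquad \mathcal W_j=\mathcal B(E_j,P_j,R_j),
\]
where \(\mathcal Q\) is a separate index set with \(Q\ge1\) elements. The summands may represent disturbances on different time scales. They may also be the device sets themselves, in which case \(\mathcal W\) is the full flexibility of the ensemble.

**Assumption 1.** If \(E_j=\infty\) for some \(j\in\mathcal Q\), then \(E_i=\infty\) for some \(i\in\mathcal N\). □

Without this assumption, a nonzero constant request could not be served at all.

A *dispatcher* is a family of maps \(\pi_i\) from \(\mathcal W\) to signals with \(\sum_i\pi_i(p)=p\). It has *capacity factor* \(\gamma\) if \(\pi_i(\mathcal W)\subseteq\gamma\mathcal K_i\) for all \(i\). It is *causal* if requests that agree up to any given time produce outputs that agree up to that time. We consider the infimum of \(\gamma\) over four classes:

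- \(\gamma_{\rm all}\): all dispatchers, including clairvoyant ones;
- \(\gamma_{\rm c}\): causal dispatchers, possibly nonlinear and time-varying;
- \(\gamma_{\rm lin}\): dispatchers \(\pi_i(p)=M_ip\), where the \(M_i\) are possibly noncausal filters with \(\sum_iM_i=1\);
- \(\gamma_{\rm sp}\): the same, with each \(M_i\) causal and rational with simple poles in \((0,1)\).

Both \(\gamma_{\rm c}\) and \(\gamma_{\rm lin}\) lie between \(\gamma_{\rm all}\) and \(\gamma_{\rm sp}\).

In the terms of [3], the request is \(p=\Phi_{\rm des}w\) for a disturbance \(w\), and the responses \(\Phi_{y,i}=M_i\Phi_{\rm des}\) give exact model matching. A permitted peak matching error \(\varepsilon\) can be included as an extra device \(\mathcal B(\infty,\varepsilon,\infty)\).

The *envelope* of a box is the function
\[
x\mapsto\min\{R2^x,\ P,\ E2^{-x}\},\qquad x\in\mathbb N,
\]
which measures the amplitude available at time scale \(2^x\). Partition \(\mathbb N\) into consecutive, possibly empty, intervals \(I^R,I^P,I^E\) on which the first, second and third term is minimal. Ties are resolved in favor of \(P\), and then of \(R\).

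We denote device envelopes by \(s_i\), request envelopes by \(d_j\), and their sums by \(s\) and \(d\). Superscripts restrict these sums by type; for example, \(s^R(x)=\sum_{i:\,x\in I_i^R}s_i(x)\). Assumption 1 gives
\[
\Gamma_0:=\sup_{x\in\mathbb N}d(x)/s(x)<\infty .
\]
We will use two elementary facts. First, \(d_j(x)\chi_x\in\mathcal W_j\). Second, for any envelope \(f\) and finite nonempty \(X\subset\mathbb N\), summing two geometric series gives
\[
\sum_{x\in X\setminus I^P}f(x)\le4\max_Xf. \tag{1}
\]

## III. Main Results

We first design the participation factors. We then introduce the index \(\Gamma\) and use it to compare the design with all causal and all LTI dispatchers.

### A. Design of Participation Factors

Choose \(L\in\mathbb N\) so large that, for every box, \(L\in I^E\) if \(E<\infty\) and \(L\in I^P\) otherwise. If some request has \(E_j=\infty\), require also
\[
108\,Q\,\Gamma_0\,s^E(L)<d(L). \tag{2}
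\]
This is possible because in that case \(d\) stays bounded away from zero, while \(s^E\) tends to zero.

The filter \(A_\sigma=(1+\sigma\nabla)^{-1}\) has norm one and pole \(\sigma/(1+\sigma)\). Set
\[
F_0=1,\qquad F_x=3A_{2^x}^2-2A_{2^x}^3\quad(1\le x\le L),\qquad F_{L+1}=0 .
\]
To a *band* \(J=[u,v]\subseteq[0,L]\) we associate the filter \(B_J=F_u-F_{v+1}\) and the loads
\[
\ell_i(J)=\sum_{j\in\mathcal Q}\max_{x\in J}\frac{d_j(x)}{s_i(x)} .
\]
The pair \((i,J)\) is *admissible* unless \(L\in J\), \(E_i<\infty\), and some request has \(E_j=\infty\). Shrinking a band preserves admissibility and does not increase its load.

**Lemma 1.** If \((i,J)\) is admissible, then \(B_J\mathcal W\subseteq75\,\ell_i(J)\,\mathcal K_i\). □

*Proof.* For \(1\le x\le L\), write \(\sigma=2^x\), \(A=A_\sigma\) and \(H=1-A=\sigma\nabla A\), so that \(\|H\|\le2\). Since \(1-F_x=H^2(1+2A)\), for \(m=0,1,2\) we have
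\[
\nabla^mF_x=\sigma^{-m}H^mA^{2-m}(3-2A),\qquad
\nabla^{-m}(1-F_x)=\sigma^mA^mH^{2-m}(1+2A).
\]
The norms are at most \(5\cdot2^m\sigma^{-m}\) and \(3\cdot2^{2-m}\sigma^m\), respectively. Both bounds also hold for \(x=0\), and the first holds for \(x=L+1\). Therefore every band \(J'\) satisfies
\[
\|\nabla^mB_{J'}\|\le25\max_{x\in J'}2^{-mx},\qquad |m|\le2, \tag{3}
\]
provided that \(m\ge0\) when \(L\in J'\).

Let \(p\in\mathcal W_j\), and split \(J\) into its nonempty intersections \(J'\) with \(I_j^R,I_j^P,I_j^E\). Then \(B_J\) is the sum of these \(B_{J'}\). On each \(J'\) we have \(d_j(x)=a2^{nx}\) and \(\|\nabla^np\|\le a\), where \(n=1,0,-1\), respectively. For \(c\in\{-1,0,1\}\), applying (3) with \(m=c-n\) gives
\[
\|\nabla^cB_{J'}p\|\le25\max_{x\in J'}2^{-cx}d_j(x).
\]
By the choice of \(L\), the proviso fails only if \(L\in J'\), \(E_j=\infty\) and \(c=-1\). Admissibility then gives \(E_i=\infty\), so this bound is not needed. The limit of device \(i\) on \(\|\nabla^c\cdot\|\) is at least \(2^{-cx}s_i(x)\) for every \(x\). Summing over the at most three subbands and over \(j\) proves the claim. ∎

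Lemma 1 leads to the following linear program, with one variable \(\theta_{iJ}\ge0\) for each admissible pair:
\[
\begin{aligned}
\text{minimize}\quad&\beta\\
\text{subject to}\quad&\textstyle\sum_J\theta_{iJ}\,\ell_i(J)\le\beta,&&i\in\mathcal N,\\
&\textstyle\sum_i\sum_{J\ni x}\theta_{iJ}=1,&&x\in[0,L].
\end{aligned} \tag{4}
\]

> **Algorithm 1: Simple pole participation factors**
> 1. Choose \(L\) as above and solve (4).
> 2. Set \(M_i=\sum_J\theta_{iJ}B_J\) for all \(i\in\mathcal N\).
> 3. For \(1\le x\le L\), replace \(F_x\) by \(3A_\sigma A_{\sigma'}-2A_\sigma A_{\sigma'}A_{\sigma''}\), with \(\sigma,\sigma',\sigma''\) distinct and close to \(2^x\).

Since \(B_J=\sum_{x\in J}(F_x-F_{x+1})\), the equality constraints give \(\sum_iM_i=1\), both before and after Step 3. By Lemma 1, the filters of Step 2 have capacity factor \(75\beta\).

Step 3 makes all poles simple. Because \(A_\sigma-A_{\sigma'}=(\sigma'-\sigma)\nabla A_\sigma A_{\sigma'}\), it changes each \(M_i\) by \(\nabla\) times a filter of arbitrarily small norm. As \(\mathcal W\) is bounded, the effect on energy, power and ramp is arbitrarily small. Hence the optimal value \(\beta^\star\) of (4) satisfies
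\[
\gamma_{\rm sp}\le75\beta^\star. \tag{5}
\]

For fixed \(\beta\), problem (4) has local polyhedral constraints and a coupling constraint on a sum over devices. This is the structure handled by the distributed algorithm of [3].

### B. Capacity Index

We say that request \(j\) has a *corner* in an interval \(G\) if none of \(I_j^R,I_j^P,I_j^E\) contains \(G\). Define
\[
\operatorname{cov}(G)=\sum_{j:\,G\subseteq I_j^P}P_j,\qquad
\operatorname{cor}(G)=\sum_{j\text{ with a corner in }G}\ \max_Gd_j .
\]
A finite nonempty set \(X=\{x_1>\dots>x_m\}\subset\mathbb N\) has *gaps* \(G_k=[x_{k+1},x_k]\), \(k<m\). Each request has a corner in at most two gaps. Let
\[
D(X)=\sum_j\max_Xd_j+\sum_{k<m}\min\{\operatorname{cov}(G_k),\operatorname{cor}(G_k)\},
\qquad S(X)=\sum_i\max_Xs_i,
\]
and define the *capacity index*
\[
\Gamma=\sup_X\frac{D(X)}{S(X)}.
\]
Singletons give \(\Gamma\ge\Gamma_0\). At most \(2Q\) gaps contribute to \(D(X)\), so \(D(X)\le3Q\max_Xd\). Thus
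\[
\Gamma_0\le\Gamma\le3Q\,\Gamma_0. \tag{6}
\]

The next lemma shows that pulses at the scales in \(X\) can be stacked to a height proportional to \(D(X)\). A request box can contribute to many pulses, because boxes with a corner in a gap take over its contribution before the next pulse arrives.

**Lemma 2.** Given \(X\), put \(\sigma_k=2^{x_k}\). There are \(h_1,\dots,h_m\ge0\), with sum \(D(X)\), that have the following property. If \(t^\star\in\mathbb Z\) and the signals \(\phi_k\) satisfy
\[
0\le\phi_k\le1,\qquad\|\nabla\phi_k\|\le1/\sigma_k,\qquad \phi_k(t)=0\ \text{ for }|t-t^\star|\ge4\sigma_k,
\]
then \(\sum_kh_k\phi_k\in14\mathcal W\). □

*Proof.* By shift invariance, assume \(t^\star=0\). For each \(j\), choose \(k(j)\) such that \(x_{k(j)}\) maximizes \(d_j\) on \(X\). Put \(b_k=\min\{\operatorname{cov}(G_k),\operatorname{cor}(G_k)\}\) for \(k<m\), \(b_m=0\), and
\[
h_k=b_k+\sum_{j:\,k(j)=k}d_j(x_k).
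\]
For each \(j\) with a corner in \(G_k\), let \(\xi_{jk}\) maximize \(d_j\) on \(G_k\). Choose \(0\le\eta_{jk}\le d_j(\xi_{jk})\) with \(\sum_j\eta_{jk}=b_k\). Define
\[
q_k=\frac1{\operatorname{cov}(G_k)}\sum_j\eta_{jk}\big(\phi_k-\phi_k(0)\chi_{\xi_{jk}}\big),
\]
with \(q_k=0\) if \(b_k=0\). Then \(\sum_kh_k\phi_k\) is the sum over \(j\) of
\[
d_j(x_{k(j)})\phi_{k(j)}+\sum_k\eta_{jk}\phi_k(0)\chi_{\xi_{jk}}+P_j\sum_{k:\,G_k\subseteq I_j^P}q_k. \tag{7}
\]
The first term lies in \(4\mathcal W_j\), since \(\|\nabla^{-1}\phi_k\|\le4\sigma_k\). The second has at most two summands and lies in \(2\mathcal W_j\). It remains to show that the third lies in \(8\mathcal W_j\).

We have \(\|q_k\|\le1\), \(\|\nabla q_k\|\le2/\sigma_{k+1}\), \(q_k(0)=0\), and \(q_k(t)=0\) for \(|t|\ge4\sigma_k\). On \(I_j^P\) we have \(P_j2^{-x}\le R_j\) and \(P_j2^x\le E_j\). Summing geometric series over the gaps contained in \(I_j^P\), the ramp and energy of the third term are at most
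\[
P_j\sum 2/\sigma_{k+1}\le4R_j\qquad\text{and}\qquad P_j\sum4\sigma_k\le8E_j .
\]
For the power, fix \(t\ne0\) and let \(n<m\) be the largest index with \(4\sigma_n>|t|\). If there is none, all \(q_k(t)\) vanish. Otherwise \(q_k(t)=0\) for \(k>n\), while for \(1\le r<n\),
\[
|q_{n-r}(t)|\le2|t|/\sigma_{n-r+1}\le2^{4-r}.
\]
Hence \(\sum_k|q_k(t)|\le\sum_{r\ge0}\min\{1,2^{4-r}\}=6\). ∎

### C. Optimality Analysis

We recall the supply–demand theorem.

**Lemma 3** ([14]). Consider finitely many nonnegative demands and supplies, and a relation specifying which supplies are eligible for which demands. Suppose that every set of demands totals at most the supply eligible for at least one of its members. Then there are nonnegative flows on eligible pairs that meet each demand exactly and exceed no supply. □

We can now prove the main result.

**Theorem 1.** For all device and request boxes satisfying Assumption 1,
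\[
\frac{\Gamma}{84}\le\gamma_{\rm c},\qquad
\frac{\Gamma}{280}\le\gamma_{\rm lin},\qquad
\max\{\gamma_{\rm c},\gamma_{\rm lin}\}\le\gamma_{\rm sp}\le75\beta^\star\le37800\,\Gamma .
\]
In particular, the capacity factor of Algorithm 1, with a sufficiently small perturbation in Step 3, is within an absolute constant of that of every causal dispatcher. □

*Proof.* **Part 1: causal dispatchers.** Fix \(X\), take \(h_k\) from Lemma 2, and let \(\pi\) be causal with capacity factor \(\gamma\). For waiting times \(w_k\in\{1,\dots,\sigma_k\}\), set
\[
t_0=0,\qquad t_k=t_{k-1}+\sigma_k+w_k,\qquad t^\star=t_m .
\]
Define \(\phi_k(t)=\min\{1,(t-t_{k-1})^+/\sigma_k\}\) for \(t\le t^\star\), and extend it symmetrically about \(t^\star\). Since
\[
t^\star-t_{k-1}\le2\sum_{l\ge k}\sigma_l\le4\sigma_k, \tag{8}
\]
Lemma 2 shows that the *staircase* \(p=\frac1{14}\sum_kh_k\phi_k\) belongs to \(\mathcal W\) for every choice of waiting times. Its peak is \(p(t^\star)=D(X)/14\).

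A device with \(I_i^P\cap X\ne\emptyset\) delivers at most \(\gamma P_i=\gamma\max_Xs_i\). Every other device belongs to exactly one group \(\mathcal N_k\), \(0\le k\le m\), defined by
\[
x_1,\dots,x_k\in I_i^E,\qquad x_{k+1},\dots,x_m\in I_i^R .
\]
Let \(y_k\) be the total output of \(\mathcal N_k\). Staircases vanish for \(t\le0\), so \(y_0(0)\) equals its value for the zero request. Replacing \(\pi(p)\) by \(-\pi(-p)\) if necessary, we may assume \(y_0(0)\le0\).

We choose the waiting times successively. Given \(w_1,\dots,w_{k-1}\), apply \(\pi\) to the staircase with \(w_l=\sigma_l\) for \(l\ge k\). The sum of \(y_k\) over the \(\sigma_k\) times following \(t_{k-1}+\sigma_k\) is at most \(2\gamma\sum_{\mathcal N_k}E_i\). Choose \(w_k\) so that \(t_k\) is one of these times and
\[
y_k(t_k)\le\frac{2\gamma}{\sigma_k}\sum_{i\in\mathcal N_k}E_i=2\gamma\sum_{i\in\mathcal N_k}s_i(x_k). \tag{9}
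\]
Whatever the later waiting times are, the final staircase agrees with the one just used up to time \(t_k\). By causality, (9) holds for the final staircase, for every \(k\ge1\).

For \(k<m\) and \(i\in\mathcal N_k\), the ramp limit and (8) allow the output to increase by at most \(4\gamma R_i\sigma_{k+1}=4\gamma s_i(x_{k+1})\) between \(t_k\) and \(t^\star\). Adding all outputs at \(t^\star\) gives \(D(X)/14\le6\gamma S(X)\). Hence \(\Gamma\le84\gamma_{\rm c}\).

**Part 2: LTI dispatchers.** For \(\sigma=2^x\), let \(U_x=(-\sigma,\sigma]\), \(U'_x=(\sigma,3\sigma]\), and
\[
\lambda_x(y)=\frac1\sigma\Big(\sum_{t\in U_x}y(t)-\sum_{t\in U'_x}y(t)\Big).
\]
Then \(\lambda_x(\chi_x)=1\). For \(y\in\mathcal K_i\), the three limits bound \(|\lambda_x(y)|\) by \(4E_i/\sigma\), \(4P_i\) and \(4R_i\sigma\). Thus
\[
|\lambda_x(y)|\le4s_i(x),\qquad y\in\mathcal K_i. \tag{10}
\]
Let the filters \(M_i\) have capacity factor \(\gamma\), and fix \(X\). Since \(\sum_iM_i=1\),
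\[
D(X)=\sum_i\sum_k\lambda_{x_k}(M_ih_k\chi_{x_k}).
\]
Fix \(i\). Lemma 2, with all other pulses zero, gives \(h_k\chi_{x_k}\in14\mathcal W\). By (10) and (1), the terms with \(x_k\notin I_i^P\) total at most \(16\cdot14\gamma\max_Xs_i\).

For the remaining terms, if there are any, consider the requests
\[
p_\tau=\sum_{k:\,x_k\in I_i^P}h_k\chi_{x_k}(\cdot+\tau_k),\qquad|\tau_k|\le3\sigma_k,
\]
which lie in \(14\mathcal W\) by Lemma 2. By linearity and time invariance, these terms total twice the difference of two averages of \((M_ip_\tau)(0)\). In the first average each \(\tau_k\) is uniform on \(U_{x_k}\), and in the second it is uniform on \(U'_{x_k}\). The total is therefore at most \(4\cdot14\gamma P_i=4\cdot14\gamma\max_Xs_i\). Summing over \(i\) gives \(D(X)\le280\gamma S(X)\).

**Part 3: the linear program.** By (5), it suffices to prove \(\beta^\star\le504\Gamma\). Put \(\Lambda=36\Gamma\) and
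\[
X^R=\{x\le L:\Lambda s^R(x)\ge d(x)\},\qquad X^E=\{x\le L:\Lambda s^E(x)\ge d(x)\}.
\]
Let \(X^P\) be the rest of \([0,L]\). We say that weights \(\theta\) *cover* \(x\) if \(\sum_i\sum_{J\ni x}\theta_{iJ}\ge1\). We cover the three sets separately and then remove the excess.

*(a) Covering \(X^R\) and \(X^E\).* Each \(2^{-x}d_j(x)\) is nonincreasing, and so is their sum \(r(x)\). For each integer \(n\), let \(J_n=[u_n,v_n]\) be the smallest band containing \(X^R\cap\{2^n\le r<2^{n+1}\}\), whenever this set is nonempty. Call device \(i\) eligible for \(J_n\) if \(v_n\in I_i^R\). For eligible devices,
\[
\ell_i(J_n)=\frac{r(u_n)}{R_i}\le\frac{2^{n+1}}{R_i},\qquad
\sum_{i\text{ eligible}}R_i=2^{-v_n}s^R(v_n)\ge\frac{2^n}\Lambda .
\]
Give \(J_n\) the demand \(2^{n+1}\), and each device with finite \(R_i\) the supply \(4\Lambda R_i\). A set of demands with largest index \(n\) totals less than \(2^{n+2}\), so Lemma 3 provides flows \(f_{in}\). The weights \(\theta_{iJ_n}=f_{in}/2^{n+1}\) cover \(X^R\), with load at most \(4\Lambda\) on each device.

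The same argument covers \(X^E\) with load at most \(4\Lambda\). It uses the nondecreasing functions \(2^xd_j(x)\), eligibility \(u_n\in I_i^E\), and supplies \(4\Lambda E_i\).

*(b) Grouping \(X^P\) into cells.* For an interval \(G\), write
\[
\mu(G)=\sum_j\max_Gd_j,\qquad\underline\mu(G)=\sum_j\min_Gd_j .
\]
Starting at the smallest point of \(X^P\) not yet in a cell, take the longest interval \(C\) that ends in \(X^P\) and satisfies \(\mu(C)\le2\underline\mu(C)\). Repeating this gives disjoint cells \(C_1<C_2<\cdots\) that together contain \(X^P\). In each cell choose \(x_C\in C\cap X^P\) minimizing
\[
g_C(x)=\sum_{i:\ x\in I_i^P,\ C\not\subseteq I_i^P}P_i .
\]
For a set \(X\) of scales, let \(P(X)\) be the sum of \(P_i\) over devices with \(I_i^P\cap X\neq\emptyset\). We claim that every set \(\mathcal C\) of cells satisfies
\[
\sum_{C\in\mathcal C}\mu(C)\le2\Lambda\,P(\{x_C:C\in\mathcal C\}). \tag{11}
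\]

First suppose that the cells in \(\mathcal C\neq\emptyset\) have indices of the same parity, and let \(X=\{x_C:C\in\mathcal C\}\). Each gap \(G=[u,v]\) of \(X\) contains a whole cell and the first point of the following cell. By maximality of that cell, \(\mu(G)>2\underline\mu(G)\ge2\operatorname{cov}(G)\). On the other hand, classifying the requests by their type on \(G\) gives
\[
\mu(G)\le\operatorname{cov}(G)+\operatorname{cor}(G)+d^R(v)+d^E(u).
\]
Consequently,
\[
\operatorname{cov}(G)\le\min\{\operatorname{cov}(G),\operatorname{cor}(G)\}+d^R(v)+d^E(u). \tag{12}
\]
An interval \(I_j^P\) containing \(n\ge1\) points of \(X\) contains \(n-1\) gaps, so
\[
\sum_Xd^P\le\sum_j\max_Xd_j+\sum_k\operatorname{cov}(G_k).
\]
Also, \(\sum_X(d^R+d^E)\le4\sum_j\max_Xd_j\) by (1). Together with (12), these bounds yield
\[
\sum_Xd\le9D(X)\le9\Gamma S(X).
\]
Since \(X\subseteq X^P\),
\[
S(X)\le P(X)+\sum_X(s^R+s^E)\le P(X)+\frac2\Lambda\sum_Xd .
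\]
As \(\Lambda=36\Gamma\), it follows that \(\sum_Xd\le18\Gamma P(X)\). Finally, \(\mu(C)\le2d(x_C)\) gives \(\sum_{\mathcal C}\mu(C)\le\Lambda P(X)\). Splitting a general \(\mathcal C\) by parity proves (11).

*(c) Covering \(X^P\).* Give cell \(C\) the demand \(\mu(C)\) and device \(i\) the supply \(2\Lambda P_i\), with eligibility \(x_C\in I_i^P\). By (11), Lemma 3 provides flows \(f_{iC}\). Assign weights as follows.

- If \(C\subseteq I_i^P\), device \(i\) takes the band \(C\) with weight \(f_{iC}/\mu(C)\).
- If \(I_i^P\) meets \(C\) without containing it, device \(i\) takes the band \(C\cap I_i^P\) with weight \(2\Lambda P_i/\mu(C)\).

Devices of the second kind send a total flow of at most \(2\Lambda g_C(x_C)\) to \(C\). At any \(x\in C\cap X^P\), their weights total \(2\Lambda g_C(x)/\mu(C)\), and \(g_C(x)\ge g_C(x_C)\). Hence \(x\) is covered.

Each assigned band has \(\ell_i\le\mu(C)/P_i\). Bands of the first kind therefore give device \(i\) a total load of at most \(2\Lambda\). A device is of the second kind for at most two cells, which adds at most \(4\Lambda\).

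*(d) Admissibility and exact coverage.* Suppose some request has \(E_j=\infty\). Then (2), (6) and \(s^R(L)=0\) give \(L\in X^P\), so no band from (a) contains \(L\). A band from (c) lies in \(I_i^P\), so it contains \(L\) only if \(E_i=\infty\). Thus all pairs used are admissible.

Add the weights from (a) and (c). They cover \([0,L]\), with load at most \(14\Lambda\) on each device. Now process \(x=0,1,\dots,L\) in order. Once the coverage at \(x-1\) equals one, the bands that contain \(x\) and start earlier have total weight at most one. Any excess at \(x\) can therefore be removed from bands \([x,v]\), by transferring weight to \([x+1,v]\) for the same device, or deleting it if \(v=x\). This changes no other coverage and increases no load. The result is feasible for (4) with \(\beta=14\Lambda=504\Gamma\). ∎

**Remark 1.** Theorem 1 gives \(\gamma_{\rm sp}\le3.2\cdot10^6\,\gamma_{\rm c}\). The constants have not been optimized, and this one is far too large for sizing equipment. The content of the result is that the gap cannot grow without bound with the number of devices or the separation of their time scales.

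**Remark 2.** In the procurement problem of [11], one buys multiples \(\alpha_i\mathcal K_i\) at given nonnegative unit prices. Applying Theorem 1 to the purchased ensemble shows that, in the model of Section II, the least cost under simple pole control is within the same constant of the least cost under causal control, for all prices.

## IV. Test Cases

### A. Low-Pass Desired Behavior

Take a first-order desired response, as in the virtual power plant of [3]. Let \(\Phi_{\rm des}=gA_\tau\) with \(g,\tau>0\), and allow every disturbance with \(\|w\|\le1\). The requests lie in \(\mathcal W=\mathcal B(\infty,g,2g/\tau)\). They include \(\frac13\mathcal W\), because \(w=g^{-1}(1+\tau\nabla)p\). Up to a factor of three, the request set is therefore a single box.

For a single box, \(\operatorname{cov}(G)\) and \(\operatorname{cor}(G)\) cannot both be positive. Hence \(D(X)=\max_Xd\) and \(\Gamma=\Gamma_0\). Applying (10) to any decomposition of \(d(x)\chi_x\) gives \(\gamma_{\rm all}\ge\Gamma_0/4\). In this case all four capacity factors are determined, up to constants, by comparing the two envelopes one scale at a time.

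### B. Widely Separated Time Scales

That comparison is insufficient in general. Take \(N\ge2\) and an integer \(a\) with \(2^a\ge N\). Let
\[
\mathcal K_N=\mathcal B(\infty,1,\infty),\qquad
\mathcal K_i=\mathcal B\big(2^{(2i-1)a},\,1,\,2^{-(2i-1)a}\big)\quad(i<N),
\]
and \(\mathcal W=\sum_i\mathcal K_i\). Then \(\Gamma_0=1\) and \(\gamma_{\rm all}\le1\).

For \(X=\{0,2a,\dots,2(N-1)a\}\), every gap has \(\operatorname{cov}=\operatorname{cor}=1\). Thus \(D(X)\ge N\), while \(S(X)=1+(N-1)2^{-a}\le2\). With (6), this gives \(N/2\le\Gamma\le3N\). The simple pole design needs capacity of order \(N\) here, and Theorem 1 shows that every causal controller does too.

### C. Finite Collections of Known Signals

The constraints in [3] are imposed for a collection of known disturbances. The constant-factor comparison does not extend to arbitrary collections.

In the preceding example, take the finitely many staircases \(p\) from Part 1 of the proof. Replace each by the two signals \(p\pm\varepsilon_p\chi_0\), with distinct \(\varepsilon_p\in(0,1]\). A causal nonlinear dispatcher identifies the signal from its value at time zero. It assigns that impulse to device \(N\) and follows the decomposition (7), divided by 14 and centered at \(t^\star\), which vanishes for \(t\le0\). Its capacity factor is at most two.

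Causal filters that serve both \(p+\varepsilon_p\chi_0\) and \(p-\varepsilon_p\chi_0\) also serve their average \(p\). By Part 1, their capacity factor is at least \(N/168\). Some structure on the request set is therefore necessary.

## V. Conclusion

We compared linear and nonlinear control of single-output ensembles with symmetric, lossless energy, power and ramp limits. For request sets that are finite sums of boxes, one explicit index determines, up to absolute constants, the capacity needed by causal dispatchers, by noncausal LTI filters, and by causal filters with simple real poles. A linear program produces filters of the last kind that attain this bound. Open problems include finding the best constant and treating asymmetric limits, losses and multiple coupled outputs.
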